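# The truncated ℓ²-norm and the best log-concave prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concave priors are widely used for shrinkage in high dimensions. In this paper, we ask which of them is best for a given mean vector in the $n$-dimensional Gaussian location model. For every sparse vector, we find the exact asymptotic risk of an oracle that sees both the data and the truth, and then selects any log-concave prior invariant under permutations and sign changes. This risk is an explicit transform of the vector's truncated ℓ²-norm, and a Laplace prior attains it. The lower bound for the full posterior persists under arbitrary hyperpriors. We then show that the Bayesian lasso, tuned by the truncated ℓ²-norm of the data, matches the oracle. Finally, we drop invariance. Every log-concave prior is asymptotically dominated in maximal risk by a single Laplace prior, simultaneously over all solid symmetric parameter sets on which it is consistent. Exact minimax constants follow for truncated ℓ²-balls and for $\ell^p$-balls, $0\le p<2$.

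## 1 INTRODUCTION

Every convex penalty suggests a log-concave prior. Ridge regression, the lasso, the elastic net and sorted ℓ¹ penalties all have Bayesian versions, the best known being the Bayesian lasso (Park and Casella, 2008). These priors may couple the coordinates in complicated ways. In practice their parameters are estimated from the data or given hyperpriors, which enlarges the family of procedures further.

Dicker (2014) studied sparse estimation through the truncated ℓ²-norm,
$$\|\theta\|_{t,\sigma^2}=\Big\{\sum_{i=1}^n(\theta_i^2\wedge\sigma^2)\Big\}^{1/2}.$$
He stressed that, unlike the $\ell^p$-norms, it bounds the risk of soft-thresholding from above and below at each individual $\theta$. He also used it to bound Bayes risks, and deduced a form of inconsistency for the Laplace prior. Together, these observations suggest a question. *At a given $\theta$, how accurate can the posterior from a log-concave prior be, and can any such prior improve on the Laplace?*

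For priors that treat coordinates and signs alike, we show that no first-order improvement is possible. The best accuracy is
$$\Psi_j(\theta)=\min_{0<\lambda\le\infty}\left\{\Big(\frac{2}{\lambda^2}\Big)^j+\frac1n\|\theta\|_{t,\lambda^2}^2\right\},\tag{1}$$
where $j=1$ for the full posterior and $j=2$ for the posterior mean. Our three main results are as follows: (i) formula (1) is the exact asymptotic oracle risk at every sparse $\theta$, even if the prior is chosen after seeing the data; (ii) evaluating (1) at the data, in place of $\theta$, selects a Laplace prior that attains this risk; and (iii) without any symmetry assumption, Laplace priors form an asymptotically complete class among log-concave priors, in the sense of maximal risk.

### 1.1 Overview of the paper

Section 2 introduces notation and a risk bound for the Laplace prior.

Section 3 contains the oracle result. The closest published work that we know of concerns particular priors. Castillo et al. (2015) showed that the Laplace posterior contracts much more slowly than its mode. Bhattacharya et al. (2016) proved suboptimality of the Bayesian lasso for a class of hyperpriors, and van der Pas et al. (2016) gave related lower bounds for normal scale mixtures. Dalalyan et al. (2018) showed that lasso-type guarantees are restored if the Laplace posterior is taken at a low temperature. Limits for whole classes of convex penalties appear in Celentano and Montanari (2022) and Tan et al. (2026), but those concern posterior modes in regression. Our result covers all symmetric log-concave priors, holds at each parameter, and identifies the leading constant.

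Section 4 treats adaptation. Section 5 removes the symmetry assumption and gives minimax examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We observe $x=\theta+z$, where $z\sim N(0,I_n)$, and $\|\cdot\|$ is the Euclidean norm. For a prior $\pi$ on $\mathbb R^n$, let $\mu_x$ be the posterior, $m(x)$ its mean and $A(x)$ its covariance matrix. Define the losses
$$L_1(\pi)=\frac1n\int\|u-\theta\|^2\,d\mu_x(u),\qquad L_2(\pi)=\frac1n\|m(x)-\theta\|^2,$$
so that $L_1=L_2+n^{-1}\operatorname{tr}A(x)$. The corresponding risks are $R_j(\pi;\theta)=E_\theta L_j(\pi)$ and $R_j(\pi;\Theta)=\sup_{\theta\in\Theta}R_j(\pi;\theta)$. Throughout, $j\in\{1,2\}$ is fixed.

A prior is *log-concave* if it has a log-concave density on an affine subspace; point masses are included. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathcal S_n$ be the class of symmetric log-concave priors. The Laplace prior $\pi_\lambda\in\mathcal S_n$ has density proportional to $e^{-\lambda\|u\|_1}$, and $\pi_\infty$ is the point mass at $0$.

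Write
$$v_\lambda=2/\lambda^2,\qquad T_\lambda(\theta)=n^{-1}\|\theta\|^2_{t,\lambda^2},\qquad Q_j(\lambda;\theta)=v_\lambda^j+T_\lambda(\theta).$$
Thus $\Psi_j=\min_\lambda Q_j$. Following Dicker (2014), put $\eta_t(\theta)=T_1(\theta)$, $\eta_0(\theta)=n^{-1}\|\theta\|_0$ and $\eta_p(\theta)=n^{-1}\|\theta\|_p^p$ for $p>0$. For $p\in[0,2)\cup\{t\}$, let $B_n^p(\eta)=\{\theta:\eta_p(\theta)\le\eta\}$.

Limits are taken along arbitrary sequences of problems. The notation $a\lesssim b$ means $a\le\{1+o(1)\}b$, with no hidden constant, and $a\sim b$ means $a\lesssim b\lesssim a$. The letter $C$ denotes an absolute constant that may change between lines. Subscripts indicate any further dependence.

### 2.2 Basic Results for the Laplace Prior

The Laplace posterior mean moves each observation by at most $\lambda$ (Pericchi and Smith, 1992), and its slope near the origin is about $v_\lambda$. These two facts account for the two terms of $Q_j$.

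**Proposition 1.** *For all $n$, all $\theta\in\mathbb R^n$ and $1\le\lambda\le\infty$,*
$$R_j(\pi_\lambda;\theta)\le(1+C\lambda^{-1/4})\,Q_j(\lambda;\theta).$$

For $\lambda\ge1$ we have $\eta_t\le T_\lambda\le\lambda^2\eta_t$, and for $\lambda<1$ we have $v_\lambda>2$. Hence
$$\eta_t(\theta)\le\Psi_j(\theta)\le3\,\eta_t(\theta)^{j/(j+1)}.\tag{2}$$
In particular, if $\eta_t(\theta)\to0$, then $\Psi_j(\theta)\to0$ and the minimizers in (1) tend to infinity.

## 3 ORACLE RISK FOR SYMMETRIC PRIORS

Our first theorem gives the exact asymptotic risk of the best symmetric log-concave prior.

**Theorem 1.** *If $n\to\infty$ and $\eta_t(\theta)\to0$, then*
$$E_\theta\Big\{\inf_{\pi\in\mathcal S_n}L_j(\pi)\Big\}\sim\inf_\lambda R_j(\pi_\lambda;\theta)\sim\Psi_j(\theta).$$
*Moreover, for each fixed $\delta>0$,*
$$P_\theta\Big\{\inf_{\pi\in\mathcal S_n}L_j(\pi)\ge(1-\delta)\Psi_j(\theta)\Big\}\to1.$$

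The infimum is inside the expectation, so the prior may depend on both $x$ and $\theta$. The theorem therefore covers every empirical Bayes method that selects from $\mathcal S_n$. No signal strength condition is needed.

Symmetry cannot be omitted, since the oracle could then choose the point mass at $\theta$. The sparsity condition is necessary for the oracle risk to vanish. Indeed, $m_i(x)$ lies between $0$ and $x_i$ by Proposition 2 below, so the oracle risk is always at least $P(z_1\le-1)\,\eta_t(\theta)$.

The bound for the full posterior extends to hierarchical priors, which need not be log-concave.

**Corollary 1.** *Let $\Pi$ be any mixture of priors in $\mathcal S_n$. If $n\to\infty$ and $\eta_t(\theta)\to0$, then $R_1(\Pi;\theta)\gtrsim\Psi_1(\theta)$. If also $n\Psi_1(\theta)\to\infty$, then for each fixed $\delta>0$,*
$$E_\theta\,\Pi\big\{\|u-\theta\|^2\le(1-\delta)\,n\Psi_1(\theta)\,\big|\,x\big\}\to0.$$

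For example, if a fraction $\epsilon$ of the coordinates have magnitude $a$ and the rest vanish, then
$$\Psi_1=\epsilon a^2\wedge(8\epsilon)^{1/2},\qquad\Psi_2=\epsilon a^2\wedge3\epsilon^{2/3}.$$
No hyperprior on $\mathcal S_n$ gives a posterior that improves to first order on the point mass at zero until $a$ exceeds $(8/\epsilon)^{1/4}$. By comparison, soft-thresholding begins to recover such signals near $\{2\log(1/\epsilon)\}^{1/2}$. The horseshoe posterior can contract at the minimax rate (van der Pas et al., 2014). It escapes Corollary 1 because its local scales make the mixture components asymmetric.

The main ingredient of Theorem 1 is a deterministic description of symmetric log-concave posteriors.

**Proposition 2.** *Let $\pi\in\mathcal S_n\setminus\{\pi_\infty\}$ and $x\in\mathbb R^n$. There is a number $\lambda=\lambda(\pi,x)\in[\sqrt2,\infty)$ such that the following hold for every $i$.*

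*(a) We have $m_i(x)=c_ix_i$ with $0\le c_i\le1$, and both $c_i$ and $A_{ii}(x)$ lie in the interval*
$$\left[\frac{2}{(\lambda+C|x_i|)^2},\ \frac{2}{(\lambda-C|x_i|)_+^2}\right].$$

*(b) If $\min_l|x_l|\le s\le|x_i|$ and $s<\lambda$, then*
$$|m_i(x)|\le|x_i|-s+\frac{4s}{(\lambda^2-s^2)^{1/2}}.$$

Part (a) says that all small observations are shrunk almost linearly, with a common slope $2/\lambda^2$. Part (b) says that large observations are then shrunk nearly as much as by soft-thresholding at the same $\lambda$, or more. The Laplace prior is the extreme case.

## 4 ADAPTIVE TUNING

The minimizer in (1) depends on $\theta$. Accurate estimation of the truncated ℓ²-norm is difficult, and Dicker (2014) worked with a smooth surrogate for this reason. Here only its variation across large truncation levels matters, and the data can be substituted directly. Let $\hat\lambda$ be the largest minimizer over $(0,\infty]$ of
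$$Q_j(\lambda;x)=\Big(\frac2{\lambda^2}\Big)^j+\frac1n\sum_{i=1}^n(x_i^2\wedge\lambda^2).\tag{3}$$

**Theorem 2.** *If $n\to\infty$ and $\eta_t(\theta)\to0$, then*
$$E_\theta L_j(\pi_{\hat\lambda})\lesssim\Psi_j(\theta)+n^{-2}.$$
*In particular, if $\eta_t(\theta)\ge n^{-1}$, then*
$$E_\theta L_j(\pi_{\hat\lambda})\sim E_\theta\Big\{\inf_{\pi\in\mathcal S_n}L_j(\pi)\Big\}.$$

Thus a one-dimensional search does as well as an oracle ranging over all of $\mathcal S_n$. Criterion (3) is reminiscent of SureShrink (Donoho and Johnstone, 1995), where the same sum appears as the residual sum of squares of soft-thresholding.

## 5 ARBITRARY LOG-CONCAVE PRIORS

### 5.1 General Results

An asymmetric prior can favor a particular $\theta$, so we now compare maximal risks. Call a nonempty set $\Theta$ *solid symmetric* if it is closed under permuting coordinates and under multiplying individual coordinates by numbers in $[-1,1]$. The usual reduction to invariant procedures is unavailable, because averaging a prior over permutations can destroy log-concavity.

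For a log-concave prior $\pi$, define $\lambda(\pi)$ through its posterior variance under pure noise:
$$2/\lambda(\pi)^2=n^{-1}E\operatorname{tr}A(z).$$

**Theorem 3.** *Let $\pi$ be log-concave and $\Theta$ solid symmetric. If $R_j(\pi;\Theta)\to0$, then*
$$R_j(\pi;\Theta)\gtrsim\sup_{\theta\in\Theta}Q_j\{\lambda(\pi);\theta\}\gtrsim R_j(\pi_{\lambda(\pi)};\Theta).$$

The dominating Laplace prior depends on neither $\Theta$ nor $j$. The set $\Theta$ may be bounded, and $\pi$ may be designed for it. The proof builds an unfavorable signal one coordinate at a time, choosing each position and sign so that the posterior barely moves.

Let $r_j^{\rm fix}(\Theta)$ be the infimum of $R_j(\pi;\Theta)$ over all log-concave priors. Let $r_j^{\rm tun}(\Theta)$ be the infimum of $\sup_\Theta E_\theta L_j(\hat\pi)$ over all data-dependent choices $\hat\pi\in\mathcal S_n$. The two differ by an exchange of infimum and supremum.

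**Corollary 2.** *If $\Theta$ is solid symmetric and $n^{-1}\le\sup_\Theta\eta_t\to0$, then*
$$r_j^{\rm fix}(\Theta)\sim\inf_\lambda\sup_{\theta\in\Theta}Q_j(\lambda;\theta),\qquad r_j^{\rm tun}(\Theta)\sim\sup_{\theta\in\Theta}\inf_\lambda Q_j(\lambda;\theta).$$

### 5.2 Examples

Both expressions can be evaluated for the balls $B_n^p(\eta)$. Put $\alpha=1-p/2$ for $0\le p<2$ and $\alpha=1$ for $p=t$, and let $\gamma=\alpha/(j+\alpha)$.

**Corollary 3.** *Fix $p\in[0,2)\cup\{t\}$. If $\eta\to0$ and $n\eta^{(j+1)/(j+\alpha)}\to\infty$, then*
$$r_j^{\rm fix}\{B_n^p(\eta)\}\sim\Big(1+\frac\alpha j\Big)\Big(\frac{j2^j}{\alpha}\Big)^\gamma\eta^{1-\gamma},\qquad\frac{r_j^{\rm tun}\{B_n^p(\eta)\}}{r_j^{\rm fix}\{B_n^p(\eta)\}}\to\{(j+1)\gamma\}^\gamma.$$

| Ball | Loss | Best fixed prior | Best tuned symmetric prior |
|---|---|---|---|
| Truncated ℓ² | Posterior mean | $3\,\eta^{2/3}$ | $3\,\eta^{2/3}$ |
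| Truncated ℓ² | Full posterior | $(8\eta)^{1/2}$ | $(8\eta)^{1/2}$ |
| ℓ¹ | Posterior mean | $2.176\,\eta^{4/5}$ | $1.965\,\eta^{4/5}$ |
| ℓ¹ | Full posterior | $2.381\,\eta^{2/3}$ | $2.080\,\eta^{2/3}$ |

For comparison, the unrestricted minimax risk over truncated ℓ²-balls is asymptotic to $2\eta\log(1/\eta)$ (Dicker, 2014). For $0<p<2$, the limiting ratio in Corollary 3 is below one. The rule (3), which knows neither $p$ nor $\eta$, then strictly outperforms every fixed log-concave prior constructed with knowledge of both.

## 6 Conclusions

The truncated ℓ²-norm, viewed as a function of the truncation level, determines exactly how well symmetric log-concave priors can recover a sparse vector. Changing the shape of the prior or adding dependence brings no first-order gain over a well-tuned Bayesian lasso. For the full posterior, neither does a hyperprior.

We have not treated the posterior *mean* of a hierarchical prior, since averaging means can reduce squared error. Nor have we shown that a fully Bayesian procedure can match the empirical Bayes rule (3) at every $\theta$. These questions remain open here, as does the extension to regression.

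# SUPPLEMENTARY MATERIAL

## S1 Standard facts

For a log-concave prior, put
$$\Lambda(x)=\log\int e^{\langle x,u\rangle-\|u\|^2/2}\,d\pi(u),$$
so that $m=\nabla\Lambda$ and $A=\nabla^2\Lambda$. We use the following results.

**(F1)** Marginals of log-concave laws are log-concave (Prékopa, 1973). A real log-concave variable $U$ satisfies $E(U-EU)^4\le C\operatorname{Var}(U)^2$ (Borell, 1974). If $U$ is also symmetric, then $EU^{2k}\le(2k)!\{\operatorname{Var}(U)/2\}^k$ for all integers $k\ge1$ (Karlin et al., 1961).

**(F2)** A law $\mu$ with a log-concave density relative to a unit-covariance Gaussian on an affine subspace satisfies $\operatorname{Var}_\mu f\le\int\|\nabla f\|^2d\mu$ (Brascamp and Lieb, 1976). It also satisfies $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)$ for every law $\nu$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996; Otto and Villani, 2000). This applies to $\mu_x$, and in particular $0\preceq A\preceq I_n$.

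The derivative of $A_{ii}$ in direction $h$ is $\int\langle h,u-m\rangle(u_i-m_i)^2d\mu_x$. When $A_{ii}>0$, Cauchy–Schwarz and (F1) give
$$\big|\partial_hA_{ii}^{-1/2}\big|\le C\,(h^\top Ah/A_{ii})^{1/2}.\tag{4}$$
This is a version of the self-concordance property used by Bubeck and Eldan (2015). In particular, $A_{ii}^{-1/2}$ is $C$-Lipschitz in $x_i$.

## S2 Proof of Proposition 1

The case $\lambda=\infty$ is trivial, and otherwise it suffices to take $n=1$. Integration by parts gives $x-m(x)=\lambda\int\operatorname{sign}(u)\,d\mu_x$. Thus $x-m(x)$ is odd, 1-Lipschitz and bounded by $\lambda$, so
$$|x-m(x)|\le|x|\wedge\lambda.\tag{5}$$
The function $\theta-Em(\theta+z)$ has the same three properties. The squared bias is therefore at most $\theta^2\wedge\lambda^2$.

Next,
$$m'(0)=\lambda^{-2}\,\frac{\int_0^\infty w^2e^{-w-w^2/(2\lambda^2)}dw}{\int_0^\infty e^{-w-w^2/(2\lambda^2)}dw}=v_\lambda\{1+O(\lambda^{-2})\}.$$
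By (4), $|m'(x)^{-1/2}-\lambda/\sqrt2|\le C(1+|x|)$. Use this when $1+|x|$ is below a small multiple of $\lambda$, and use $0\le m'\le1$ otherwise. This gives the first bound below, and the second follows by integration:
$$|m'(x)-v_\lambda|\le\frac{C(1+|x|)^3}{\lambda^3},\qquad|m(x)-v_\lambda x|\le\frac{C(1+|x|)^4}{\lambda^3}.\tag{6}$$

By (F2), the risk exceeds the squared bias by at most $Em'(x)^2$ for $j=2$, and by at most $Em'(x)^2+Em'(x)$ for $j=1$. If $|\theta|\le\lambda^{1/4}$, then (6) bounds this excess by $(1+C\lambda^{-1/4})v_\lambda^j$. Otherwise it is at most $2\le2\lambda^{-1/2}(\theta^2\wedge\lambda^2)$. ∎

## S3 Proof of Proposition 2

By symmetry, assume that all $x_i\ge0$. The support of $\pi$ spans $\mathbb R^n$, so $A$ is positive definite. Let $x_l$ be a smallest coordinate of $x$, and let $x^\circ$ be $x$ with that coordinate replaced by zero. Define $\lambda$ by $v_\lambda=A_{ll}(x^\circ)$.

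Fix $i\ne l$. Let $F(a,b)$ be $\Lambda$ evaluated at $x$ with $(x_i,x_l)$ replaced by $(a,b)$. Then $F$ is even in each argument, $F(a,b)=F(b,a)$, and $0\preceq\nabla^2F\preceq I_2$. Subscripts on $F$ denote partial derivatives.

*Part (a).* Put $\omega=F_{11}^{-1/2}$. By (4), $\omega$ is $C$-Lipschitz in its first argument. On the diagonal we have $F_{11}=F_{22}$, so $h^\top(\nabla^2F)h\le4F_{11}$ for $h=(1,1)$. Hence $b\mapsto\omega(b,b)$ is also $C$-Lipschitz. Moreover,
$$\omega(0,x_i)=F_{22}(x_i,0)^{-1/2}=\lambda/\sqrt2.$$
Following the path $(0,x_i)\to(x_i,x_i)\to(x_l,x_l)\to(a,x_l)$, we obtain
$$|\omega(a,x_l)-\lambda/\sqrt2|\le Cx_i,\qquad0\le a\le x_i.$$
Part (a) follows, because $A_{ii}(x)=F_{11}(x_i,x_l)$ and $m_i(x)=\int_0^{x_i}F_{11}(a,x_l)\,da$.

*Part (b).* Under $\mu_{x^\circ}$, the coordinate $U=u_l$ is symmetric and log-concave, with variance $2/\lambda^2$. For $0\le b<\lambda$, (F1) gives
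$$F(x_i,b)-F(x_i,0)=\log Ee^{bU}\le-\log(1-b^2/\lambda^2)\le\rho(b)^2,$$
where $\rho(b)=b/(\lambda^2-b^2)^{1/2}$. Any convex function with 1-Lipschitz gradient satisfies
$$\|\nabla F(y')-\nabla F(y)\|^2\le2\{F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\}.$$
Since $F_2(x_i,0)=0$, it follows that
$$\|\nabla F(x_i,b)-\nabla F(x_i,0)\|\le\sqrt2\,\rho(b).\tag{7}$$

The function $H(a,b)=(a^2+b^2)/2-F(a,b)$ is convex and symmetric in its arguments, so $H_1\ge H_2$ wherever $a\ge b$. At $(x_i,s)$, this reads $(F_1-F_2)(x_i,s)\le x_i-s$. Then (7) with $b=s$ gives
$$F_1(x_i,0)\le x_i-s+2\rho(s).$$
Applying (7) again with $b=x_l\le s$ yields
$$m_i(x)=F_1(x_i,x_l)\le x_i-s+(2+\sqrt2)\rho(s).$$

For $i=l$, part (a) follows directly from the Lipschitz property of $A_{ll}^{-1/2}$. In part (b) we must have $s=x_l$, and the one-variable form of (7) gives $m_l(x)\le\sqrt2\rho(s)$. ∎

## S4 Proofs of Theorem 1 and Corollary 1

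Proposition 1 and (2) give
$$E_\theta\inf_{\pi\in\mathcal S_n}L_j(\pi)\le\inf_\lambda R_j(\pi_\lambda;\theta)\lesssim\Psi_j(\theta).$$
The inner infimum is upper semicontinuous in $x$, hence measurable. It remains to prove the probability statement, which implies the lower bound in expectation.

*A good event.* Fix a small $\delta>0$. Choose $K\ge4$ so large that
$$P(|z_1|>\sqrt K)\le\delta^2,\qquad E\big(z_1^2;\,|z_1|\le\sqrt K\big)>1-\delta,\qquad\delta K\ge2\sqrt K+4\delta^{-1/2}.$$
Split the indices with $|z_i|\le\sqrt K$ into the set $I$ where $|\theta_i|\le K$ and the set $J$ where $|\theta_i|>K$.

Only $o(n)$ coordinates of $\theta$ exceed $1/2$ in magnitude, and $\|\theta_I\|^2\le K^2n\eta_t(\theta)=o(n)$. Given $I$, the variable $\langle z_I,\theta_I\rangle$ has mean zero and variance at most $\|\theta_I\|^2$. Hence, with probability tending to one,
$$\begin{gathered}|I|\ge(1-\delta)n,\qquad\|z_I\|^2\ge(1-\delta)n,\qquad n/2\le\|x_I\|^2\le2n,\\|\langle z_I,\theta_I\rangle|\le\delta\sqrt n\,\|\theta_I\|,\qquad\min_l|x_l|\le1.\end{gathered}\tag{8}$$

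Order the indices so that $|\theta_i|$ is nonincreasing. The running averages of the indicators $1\{|z_i|>\sqrt K\}$ form a reverse martingale. By Doob's inequality, they are all at most $\delta$ with probability at least $1-\delta$. In that case, summation by parts gives
$$\sum_{i\in I\cup J}(\theta_i^2\wedge\lambda^2)\ge(1-\delta)\,nT_\lambda(\theta)\quad\text{for all }\lambda.\tag{9}$$

Assume (8)–(9), and let $\pi\in\mathcal S_n$. If $\pi=\pi_\infty$, then $L_j=T_\infty(\theta)\ge\Psi_j$. Otherwise take $\lambda=\lambda(\pi,x)$ from Proposition 2 and write $v=v_\lambda$. On $I$ we have $|x_i|\le2K$. By part (a), there is $\lambda_0\ge K$, depending only on $\delta$, such that $\lambda\ge\lambda_0$ implies
$$v\le\delta,\qquad|c_i-v|\le\delta v,\qquad|A_{ii}-v|\le\delta v\qquad(i\in I).$$

*The case $\lambda<\lambda_0$.* Part (a) gives $c_i\ge c_\delta>0$ on $I$. Therefore
$$L_j^{1/2}\ge c_\delta/\sqrt2-K\eta_t(\theta)^{1/2},$$
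which exceeds $\Psi_j^{1/2}$ for large $n$.

*The case $\lambda\ge\lambda_0$.* By (8),
$$\|vx_I-\theta_I\|^2=\|vz_I-(1-v)\theta_I\|^2\ge(1-3\delta)(nv^2+\|\theta_I\|^2),$$
while $\|m_I-vx_I\|\le\delta v\sqrt{2n}$. Consequently,
$$\|m_I-\theta_I\|^2\ge(1-C\delta)(nv^2+\|\theta_I\|^2),\qquad\operatorname{tr}A\ge(1-2\delta)nv.\tag{10}$$

Now let $i\in J$, and suppose without loss of generality that $\theta_i>K$. Apply part (b) with $s=x_i\wedge(1-\delta)\lambda\ge1$. Since $\rho(s)\le\delta^{-1/2}$ and $\theta_i\wedge\lambda\ge K$,
$$\theta_i-m_i\ge s-\sqrt K-4\delta^{-1/2}\ge(1-2\delta)(\theta_i\wedge\lambda).\tag{11}$$
Combining (9)–(11) gives
$$L_j(\pi)\ge(1-C\delta)Q_j(\lambda;\theta)\ge(1-C\delta)\Psi_j(\theta).$$

The event (8)–(9) does not depend on $\pi$ and has probability at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

*Proof of Corollary 1.* The posterior under $\Pi$ is a mixture of posteriors from $\mathcal S_n$, and $L_1$ is linear in the posterior. This proves the risk bound.

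Under each component posterior, (F2) shows that $\|u-\theta\|$ has variance at most one, so its squared mean is at least $nL_1-1$. Suppose that $\inf_{\mathcal S_n}L_1\ge(1-\delta/2)\Psi_1$, which holds with probability tending to one. Chebyshev's inequality then bounds the mass of the stated ball by $C_\delta/(n\Psi_1)$, uniformly over the components. ∎

## S5 Proof of Theorem 2

Fix $\delta\in(0,1/2)$, and put $K=1/\delta$ and $S=\{i:|\theta_i|\le K\}$. Define
$$\Delta=\frac1{\delta n}\sum_{i\notin S}(1+z_i^2)+\frac{\langle z_S,\theta_S\rangle^2}{\delta n^2}.$$
For large $n$, the minimizer in (1) exceeds $K$, so $T_K(\theta)\le\Psi_j$. It follows that, for large $n$,
$$E\Delta\le\{2\delta+(\delta n)^{-1}\}\,T_K(\theta)\le3\delta\Psi_j.\tag{12}$$
Let $M_k=n^{-1}\sum_iz_i^k$, and let $\mathcal E$ be the event
$$M_2\le1+\delta,\qquad M_4\le4,\qquad M_6\le18,\qquad M_8\le106.$$
Markov's inequality with high moments shows that $P(\mathcal E^c)$ decays faster than every power of $n$.

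*Step 1: bounds uniform in $\lambda$.* Put $Y=n^{-1}\sum_{i\in S}(x_i^2-\theta_i^2)$. We claim that there is $\lambda_0=\lambda_0(\delta)\ge K$ such that on $\mathcal E$, for all $\lambda\in[\lambda_0,\infty]$,
$$L_j(\pi_\lambda)\le(1+C\delta)Q_j(\lambda;\theta)+C\Delta,\tag{13}$$
$$|Q_j(\lambda;x)-Y-Q_j(\lambda;\theta)|\le\delta Q_j(\lambda;\theta)+2\Delta.\tag{14}$$

Write $v=v_\lambda$. On $\mathcal E$, (6) gives
$$\|m_S-vx_S\|^2\le C_\delta n\lambda^{-6},\qquad\sum_{i\in S}A_{ii}\le n(v+C_\delta\lambda^{-3}).$$
Also,
$$\|vx_S-\theta_S\|^2\le nv^2M_2+\|\theta_S\|^2+2v|\langle z_S,\theta_S\rangle|\le(1+2\delta)nv^2+\|\theta_S\|^2+n\Delta.$$
For $i\notin S$, (5) gives $|m_i-\theta_i|\le(|\theta_i|\wedge\lambda)+2|z_i|$. Hence
$$(m_i-\theta_i)^2+A_{ii}\le(1+\delta)(\theta_i^2\wedge\lambda^2)+8z_i^2/\delta+1.$$
These bounds prove (13) when $\lambda_0$ is large.

For (14), an index $i\in S$ contributes to the unnormalized error at most $(x_i^2-\lambda^2)_+\le(K+|z_i|)^8\lambda^{-6}$. An index $i\notin S$ contributes at most $\delta(\theta_i^2\wedge\lambda^2)+2z_i^2/\delta$. Summing and enlarging $\lambda_0$ proves the claim.

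*Step 2: $\hat\lambda\ge\lambda_0$ on $\mathcal E$, for large $n$.* For $w\ge0$ and $y>0$,
$$(w-y)_+\le\frac{w^2}{4y}\wedge\frac{4w^3}{27y^2}.$$
Applying this with $w=z_i^2$ and $y=\lambda^2$ shows that on $\mathcal E$, for all $\lambda$,
$$M_2+v_\lambda^j/3\le Q_j(\lambda;z)\le M_2+v_\lambda^j.$$
Choose $\lambda_1$ with $v_{\lambda_1}^j=v_{\lambda_0}^j/6$. Then
$$Q_j(\lambda;z)\ge Q_j(\lambda_1;z)+v_{\lambda_0}^j/6\qquad(\lambda\le\lambda_0).$$
Uniformly in $\lambda\le\lambda_1$, replacing $z$ by $x$ changes $Q_j$ by at most $2\lambda_1^2\eta_t(\theta)^{1/2}=o(1)$. So no $\lambda\le\lambda_0$ minimizes (3).

*Step 3: conclusion.* Apply (14) at $\hat\lambda$ and at a minimizer of (1). On $\mathcal E$, this gives
$$(1-\delta)Q_j(\hat\lambda;\theta)\le(1+\delta)\Psi_j+4\Delta.$$
By (12)–(13), $E\{L_j(\pi_{\hat\lambda});\mathcal E\}\le(1+C\delta)\Psi_j$.

On the whole sample space, $T_{\hat\lambda}(x)\le Q_j(1;x)\le5$, so (5) gives $L_j(\pi_{\hat\lambda})\le11+2M_2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(n^{-2})$ to the risk. This proves the first assertion. The second follows from (2) and Theorem 1. ∎

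## S6 Proof of Theorem 3

We begin with a one-dimensional lemma that requires no symmetry.

**Lemma 1.** *Let $U$ be real and log-concave, with all exponential moments finite, and put $f(s)=E(Ue^{sU})/Ee^{sU}$. Let $c,B>0$. If $f(c)-f(0)$ and $f(0)-f(-c)$ both exceed $2B/c$, then*
$$c^2\operatorname{Var}(U)\ge q_B:=(1+1/B)^{-2}\int_0^Bw^2e^{-w}\,dw.$$

*Proof.* Rescale and translate so that $c=1$ and $EU=0$. The support extends beyond both $-2B$ and $2B$, so $U$ has a density $e^{-V}$ with $V$ convex and finite on $[-2B,2B]$. Put $\tau=1+1/B$.

Suppose that the right derivative of $V$ at $B$ is at least $\tau$. Under the law tilted by $e^u$, the excess $U-B$, given $U>B$, is then stochastically smaller than an exponential variable of mean $B$. This gives $f(1)\le2B$, a contradiction. The same argument applies at $-B$, so $|V'|\le\tau$ almost everywhere on $[-B,B]$.

The density of $|U|$, divided by $e^{-\tau u}$, is therefore nondecreasing on $[0,B]$. It follows that
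$$EU^2\ge E\big(U^2\,\big|\,|U|\le B\big)\ge\frac{\int_0^Bu^2e^{-\tau u}\,du}{\int_0^Be^{-\tau u}\,du}\ge q_B.\qquad∎$$

Now let $\pi$ be any log-concave prior. Write
$$\bar m(\theta)=Em(\theta+z),\qquad w_i(\theta)=EA_{ii}(\theta+z),\qquad w(\theta)=n^{-1}\sum_iw_i(\theta).$$
The next lemma shows that a coordinate with small posterior variance can conceal a large signal of at least one sign.

**Lemma 2.** *Let $\delta\in(0,1)$ and $a>0$. If $a^2w_i(\theta)\le2(1-\delta)$, then for some sign $\sigma$,*
$$\sigma\{\bar m_i(\theta+\sigma ae_i)-\bar m_i(\theta)\}\le C_\delta/a.$$

*Proof.* Since $q_B\to2$ as $B\to\infty$, we can choose $B,h>0$, depending only on $\delta$, with $q_B/(1+h)^2\ge2-\delta$. Put $c=(1+h)a$. By Markov's inequality,
$$P_\theta\{c^2A_{ii}(x)<q_B\}\ge\delta/2.$$
Apply Lemma 1 to the $i$th marginal of $\mu_x$. For some fixed sign $\sigma$, the variable
$$g_s(x)=\sigma\{m_i(x+\sigma se_i)-m_i(x)\}$$
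satisfies $P_\theta(g_c\le2B/c)\ge\delta/4$. Since $g_s$ is nondecreasing in $s$, the same bound holds for $g_s$ whenever $0\le s\le c$.

Let $G(s)=E_\theta g_s-2B/c$, so that $G'(s)=w_i(\theta+\sigma se_i)\ge0$. By Chebyshev's inequality, the Gaussian Poincaré inequality and $A^2\preceq A$,
$$\frac\delta4\,G(s)_+^2\le\operatorname{Var}_\theta g_s\le2G'(s)+2w_i(\theta)\le2G'(s)+\frac4{a^2}.$$
If $aG(a)>(32/\delta)^{1/2}$, then $G'\ge\delta G^2/16$ on $[a,c]$. Integrating $(1/G)'$ over this interval gives $aG(a)\le16/(\delta h)$. In either case, $aE_\theta g_a\le C_\delta$. ∎

*Stability of the posterior.* Put $b=\bar m(0)$, $\lambda=\lambda(\pi)$ and $v=v_\lambda=w(0)$. Define
$$D(\theta)=E\Lambda(\theta+z)-E\Lambda(z)-\langle b,\theta\rangle=E\,\mathrm{KL}(\mu_z\|\mu_{\theta+z}).$$
Then $D$ is convex, $0\le D\le\|\theta\|^2/2$, $\nabla D=\bar m-b$ and $\partial_i^2D=w_i$.

The squared $W_2$ distance between two laws is at least the squared distance between their means plus the squared difference between the square roots of their covariance traces. Thus (F2) gives
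$$E\|m(\theta+z)-m(z)\|^2\le2D,\qquad n\{w(\theta)^{1/2}-v^{1/2}\}^2\le2D.$$
Stein's identity gives $n\{w(\theta)-v\}=E\langle m(\theta+z)-m(z),z\rangle$. Hence, for both values of $j$,
$$\|\nabla D(\theta)\|^2\le2D(\theta),\qquad|w(\theta)^{j/2}-v^{j/2}|\le\{2D(\theta)/n\}^{1/2}.\tag{15}$$
Stein's identity also gives $\operatorname{Var}_\theta m_i\ge w_i(\theta)^2$. Therefore
$$R_j(\pi;\theta)\ge w(\theta)^j+n^{-1}\|\bar m(\theta)-\theta\|^2.\tag{16}$$

**Claim.** *For each $\delta\in(0,1/6)$ there is $\varepsilon>0$, depending only on $\delta$, with the following property. If $\theta^*\in\Theta$ and $v+T_\lambda(\theta^*)\le\varepsilon$, then*
$$R_j(\pi;\Theta)\ge(1-6\delta)^2\,Q_j(\lambda;\theta^*).$$

*Proof.* Write $T=T_\lambda(\theta^*)$ and $Q=v^j+T\le\varepsilon$. If $\|b\|^2>nQ$, then (16) at $\theta=0$ proves the claim. So assume that $\|b\|^2\le nQ$.

Let $a_1\ge\dots\ge a_n$ be the numbers $(1-\delta)(|\theta_i^*|\wedge\lambda)$ in decreasing order, and let $N=\lceil(1-\delta)n\rceil$. Then
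$$ka_k^2\le n\varepsilon,\qquad(1-\delta)^3nT\le\sum_{k\le N}a_k^2\le nT.\tag{17}$$
Let $C_1=1+C_\delta$, with $C_\delta$ from Lemma 2. Choose $K\ge1$ so that $C_1+a\le\delta^3a^2$ for all $a\ge K$. We take $\varepsilon$ small in terms of $\delta$, $C_1$ and $K$.

Starting from $\theta^0=0$, we construct $\theta^k=\theta^{k-1}+\sigma a_ke_i$ for $k\le N$, using a new index $i$ at each step. With $\Phi=D+\delta^2\langle b,\cdot\rangle$, we will ensure that
$$\Phi(\theta^k)-\Phi(\theta^{k-1})\le\delta^3a_k^2.\tag{18}$$

*Steps with $a_k>K$.* These come first, and during them we also maintain $D(\theta^k)\le C_1k$. By induction and (17), $D(\theta^{k-1})\le C_1n\varepsilon/a_k^2$. For small $\varepsilon$, (15) with $j=1$ gives
$$a_k^2\,w(\theta^{k-1})\le\big\{\sqrt2(1-\delta)+(2C_1\varepsilon)^{1/2}\big\}^2\le2(1-\delta)^{3/2}.$$
We exclude four sets of indices:

- those with $a_k^2w_i(\theta^{k-1})>2(1-\delta)$, of which there are at most $(1-\delta/2)n$;
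- those with $|\partial_iD(\theta^{k-1})|>1/a_k$, of which there are at most $2C_1\varepsilon n$, by (15);
- those with $|b_i|>1$, of which there are at most $\varepsilon n$;
- those already used, of which there are at most $\varepsilon n$, by (17).

For small $\varepsilon$, some index $i$ remains. Take $\sigma$ from Lemma 2. By convexity,
$$D(\theta^k)-D(\theta^{k-1})\le\sigma a_k\,\partial_iD(\theta^k)\le1+C_\delta=C_1.$$
The increase in $\Phi$ is therefore at most $C_1+a_k$, which proves (18).

*Steps with $a_k\le K$.* Since $D(\theta^{k-1})\le nT/2$, (15) gives
$$w(\theta^{k-1})\le(v^{1/2}+T^{1/2})^2\le2\varepsilon.$$
More than $\delta n$ indices are unused, so one of them has $w_i(\theta^{k-1})\le2\varepsilon/\delta$. For $|s|\le K$ and small $\varepsilon$, a change of measure and Cauchy–Schwarz give
$$w_i(\theta^{k-1}+se_i)=E\big\{A_{ii}(\theta^{k-1}+z)\,e^{sz_i-s^2/2}\big\}\le e^{K^2/2}(2\varepsilon/\delta)^{1/2}\le\delta^3.$$
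Choose $\sigma$ with $\sigma\,\partial_i\Phi(\theta^{k-1})\le0$. Taylor's theorem then proves (18).

*The resulting vector.* The vector $\theta=\theta^N$ belongs to $\Theta$, and $\Phi(\theta)\le\delta^3\|\theta\|^2$. Since $D\ge0$, we have $\langle b,\theta\rangle\le\delta\|\theta\|^2$, and so $\|\theta-b\|\ge(1-\delta)\|\theta\|$. Also,
$$D(\theta)\le\delta^3\|\theta\|^2+\delta^2\|b\|\|\theta\|\le2\delta^2nQ.$$
By (15)–(17) and the triangle inequality in $\mathbb R^2$,
$$R_j(\pi;\theta)^{1/2}\ge\{v^j+(1-\delta)^5T\}^{1/2}-2\sqrt2\,\delta\,Q^{1/2}\ge(1-6\delta)\,Q^{1/2}.\qquad∎$$

To finish the proof of Theorem 3, suppose that $R_j(\pi;\Theta)\to0$. Then $v\to0$, by (16) at $\theta=0$. Eventually $\sup_\Theta T_\lambda\le\varepsilon/2$. Otherwise we could scale a member of $\Theta$ down until $T_\lambda=\varepsilon/2$, and the Claim would bound the risk away from zero along a subsequence.

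The Claim thus eventually applies to every $\theta^*\in\Theta$. As $\delta$ is arbitrary, this proves the first inequality of the theorem. The second follows from Proposition 1, since $\lambda(\pi)\to\infty$. ∎

## S7 Proofs of Corollaries 2 and 3

*Corollary 2.* As in (2), $\inf_\lambda\sup_\Theta Q_j\to0$, so its near-minimizers tend to infinity. Proposition 1 gives the upper bound on $r_j^{\rm fix}$. Theorem 3, applied to nearly optimal priors, gives the lower bound.

Theorems 1–2 hold along every sequence $\theta\in\Theta$, and hence uniformly over $\Theta$. They give the formula for $r_j^{\rm tun}$, because $\sup_\Theta\Psi_j\ge n^{-1}$. ∎

*Corollary 3.* Put $y=\lambda^2$. For $y\ge1$, we have $T_\lambda\le\eta y^\alpha$ on $B_n^p(\eta)$. The function $(2/y)^j+\eta y^\alpha$ is minimized at
$$y_*=\{j2^j/(\alpha\eta)\}^{1/(j+\alpha)},$$
where it takes the stated value of $r_j^{\rm fix}$.

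The ball contains a vector with $\lfloor n\eta y^{\alpha-1}\rfloor$ coordinates equal to $\lambda$ and the rest zero. For each fixed $M$, this number tends to infinity uniformly over $1\le y\le My_*$, so $\sup T_\lambda\sim\eta y^\alpha$ on that range. For large $M$, values $y>My_*$ are excluded by the monotonicity of $T_\lambda$. Values $y<1$ are excluded because $v_\lambda>2$. This proves the formula for $r_j^{\rm fix}$.

If $\alpha=1$, take $\lfloor n\eta\rfloor$ coordinates arbitrarily large and the rest zero. This shows that $\sup\inf Q_j\sim\inf\sup Q_j$.

Now let $0<\alpha<1$, and write $T(y)=T_{\sqrt y}(\theta)$. This function is concave, $T(0)=0$, and
$$\eta_p(\theta)=\alpha(1-\alpha)\int_0^\infty y^{-\alpha-1}T(y)\,dy.\tag{19}$$
For $\psi>0$, define $y_0$ by $\psi=(j+1)(2/y_0)^j$, and put
$$T_*(y)=\int_0^yj2^j(s\vee y_0)^{-j-1}\,ds.$$
Then $T_*(y)=\psi-(2/y)^j$ for $y\ge y_0$. On $[0,y_0]$, $T_*$ is the tangent to that curve through the origin.

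If $\Psi_j(\theta)\ge\psi$, concavity implies $T\ge T_*$, and (19) gives
$$\eta_p(\theta)\ge\frac{j(j+1)2^j}{j+\alpha}\,y_0^{-j-\alpha}.$$
The right side increases with $\psi$. Setting it equal to $\eta$ yields
$$\sup_{B_n^p(\eta)}\Psi_j\le\psi=\Big(1+\frac\alpha j\Big)\Big\{\frac{j(j+1)2^j}{j+\alpha}\Big\}^\gamma\eta^{1-\gamma}.$$

For the reverse inequality, use this $\psi$ and choose $\theta$ with
$$\#\{i:\theta_i^2\ge y\}=\lfloor nT_*'(y)\rfloor\quad\text{for all }y>0.$$
This is possible because $y_0\to\infty$. Then $T\le T_*$, so $\theta\in B_n^p(\eta)$ by (19). The signal strength condition gives $ny_0^{-j-1}\to\infty$. Hence $T\sim T_*$ uniformly on $(0,My_0]$, for each fixed $M\ge1$.

Since $(2/y)^j+T_*(y)\ge\psi$ everywhere and $T$ is nondecreasing, we obtain $\Psi_j(\theta)\gtrsim(1-M^{-j})\psi$. Letting $M\to\infty$ gives $r_j^{\rm tun}\sim\psi$. Dividing by $r_j^{\rm fix}$ gives the stated ratio. ∎
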